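# SHARP CONVERGENCE RATES FOR THE LINEAR PROGRAMMING APPROACH TO DETERMINISTIC LONG RUN AVERAGE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic long run average optimal control problems can be approximated by linear programming problems (LPPs) with finitely many test functions. We find the worst-case speed of this approximation for data that are Lipschitz in the state. Suppose that the state set is forward invariant, or is smooth and satisfies an inward pointing condition. Then the LPP with polynomial test functions of degree $N$ is, up to $O(N^{-1/4})$, at least as accurate as the control problem with horizon $c\log N$. If the system is also controllable in bounded time, the error is $O(1/\log N)$. For state sets invariant in both time directions we obtain the best leading constant. Examples show that the logarithmic order cannot be improved in general, either by another fixed sequence of test functions or by any deterministic algorithm that samples the dynamics.

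**Key words.** long run average optimal control, occupational measures, linear programming, rate of convergence, lower bounds

**AMS subject classifications.** 49M25, 49M29, 90C34, 41A25

## 1. Introduction and statement of the problems

In this paper we give quantitative forms of the limit theorems of Gaitsgory and Rossomakhine [12], which connect long run average optimal control with linear programming. We also show by examples that the resulting logarithmic rates are sharp.

Building on [9], the authors of [12] proved that finite horizon optimal values converge to the value of an infinite-dimensional LPP, and that this value is an iterated limit of values of finite-dimensional LPPs. Later work treated duality and near optimal controls (Finlay, Gaitsgory, and Lebedev [7], Gaitsgory and Manic [10]), discounting (Gaitsgory and Quincampoix [11]), and dependence on the initial state (Borkar and Gaitsgory [3]). For uncontrolled systems see Tobasco, Goluskin, and Doering [20] and Korda, Henrion, and Mezić [14].

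Rates of convergence are known for neighboring problems. Korda, Henrion, and Jones [13] obtained a doubly logarithmic rate for semidefinite relaxations of discounted problems. Schlosser, Tacchi, and Lazarev [17] improved it to a logarithmic rate and, under further conditions, to a polynomial one. Mohajerin Esfahani, Sutter, Kuhn, and Lygeros [15] gave error bounds for average cost Markov decision processes. These arguments approximate a sufficiently regular solution of the dual problem. In our setting the dual problem may have no continuous solution, even for a controllable polynomial system. We know of no earlier rate in this generality, and of no matching lower bound.

The system to be studied is

$$\dot y(\tau)=f(u(\tau),y(\tau)).\tag{1}$$

Controls are measurable and take values in a compact metric space $U$. The map $f:U\times\mathbb R^m\to\mathbb R^m$ is continuous, bounded by $M\ge1$, and Lipschitz in $y$ with constant $L\ge1$. Fix a compact set $Y\subset\mathbb R^m$. A pair $(u(\cdot),y(\cdot))$ satisfying (1) is *admissible* if its trajectory stays in $Y$. We assume throughout that admissible pairs exist on every interval $[0,S]$.

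For a continuous function $q$ on $U\times\mathbb R^m$, let $\|q\|$ be the larger of $\sup|q|$ and the Lipschitz constant of $q$ in $y$. Given a cost $g$ with $\|g\|<\infty$, put

$$G(S)=\inf\frac1S\int_0^S g(u(\tau),y(\tau))\,d\tau,\tag{2}$$

where the infimum is over all admissible pairs, the initial state being free. The global bounds on $f$ and $g$ are only a convenience, since both can be cut off far from $Y$. Such a cutoff is understood in the examples.

Let $G^*$ be the value of the infinite-dimensional LPP, and $G_N$ the value of its truncation to polynomial test functions of degree at most $N$ (see section 2). The results of [12] give $G_N\to G^*$ and, under a relaxation assumption, $G(S)\to G^*$. We first prove one explicit inequality, valid without further assumptions, that implies both statements (Proposition 2). Under a Filippov-type condition on the state constraint it yields, for large $N$,

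$$G(c\log N)-C\|g\|N^{-1/4}\le G_N\le G^*.\tag{3}$$

If the system is also controllable on $Y$ in bounded time, then

$$0\le G^*-G_N\le \frac{C\|g\|}{\log N},\qquad N\ge2.\tag{4}$$

The same rate then holds for the feasible sets. With jointly Lipschitz data and a Markov inequality on $Y$, it holds for the fully discrete LPP of [12] on a grid whose mesh is a fixed power of $1/N$.

These estimates are sharp in four respects.

- For a controllable polynomial system on the circle, $(G^*-G_N)\log N\to\pi/2$. This is exactly the constant in our general upper bound for invariant sets (Propositions 6 and 8).
- For every sequence of $C^1$ test functions and almost every rotation of that system, the first $n$ functions leave an error of at least $(\pi/2-o(1))/\log n$ (Proposition 8).
- On a class of smooth controllable planar systems, no deterministic algorithm using $n$ values of $f$ has worst-case error $o(1/\log n)$ (Proposition 9).
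- Without controllability, $G^*-G_N$ can have the same order as $G^*-G(\log N)$ over a whole scale of rates, including arbitrarily slow ones (Proposition 10).

Section 2 introduces the LPPs. The upper bounds are stated in section 3 and extended to grids in section 4. Section 5 contains the examples and lower bounds, and section 6 contains the proofs.

Below, $C$ and $c$ denote positive constants that may change from line to line. In sections 3 and 4 they depend on the system, on $Y$, and on the constants in the assumptions, but not on $g,N,S,\delta,\Delta$.

## 2. Occupational measures and linear programs

Write $\mathcal P(Z)$ for the Borel probability measures on a compact set $Z$. The occupational measure of an admissible pair on $[0,S]$ is the image of normalized Lebesgue measure under $\tau\mapsto(u(\tau),y(\tau))$. Let $\Gamma(S)\subset\mathcal P(U\times Y)$ be the set of these measures. Then $G(S)$ is the infimum of $\int g\,d\gamma$ over $\Gamma(S)$, and also over its convex hull $\operatorname{co}\Gamma(S)$.

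Let $\mathcal Q$ consist of the functions on $U\times\mathbb R^m$ that are bounded by $1$ and are $1$-Lipschitz for the sum of the two metrics. Weak convergence in $\mathcal P(U\times Y)$ is metrized by

$$\rho(\gamma,\gamma')=\sup_{q\in\mathcal Q}\int q\,d(\gamma'-\gamma).$$

The associated Hausdorff distance is denoted by $\rho_H$.

**Lemma 1.** *For nonempty convex sets $\Gamma_1,\Gamma_2\subset\mathcal P(U\times Y)$,*

$$\sup_{\gamma\in\Gamma_1}\rho(\gamma,\Gamma_2)=\sup_{q\in\mathcal Q}\Big(\inf_{\Gamma_2}\int q\,d\gamma-\inf_{\Gamma_1}\int q\,d\gamma\Big).$$

*Proof.* We may replace $\Gamma_2$ by its closure, which is compact and convex. The minimax theorem [18] gives $\rho(\gamma,\Gamma_2)=\sup_{q}\min_{\gamma'\in\Gamma_2}\int q\,d(\gamma'-\gamma)$. Now take the supremum over $\gamma\in\Gamma_1$. □

Let $W$ be the set of $\gamma\in\mathcal P(U\times Y)$ such that

$$\int\nabla\phi(y)\cdot f(u,y)\,\gamma(du,dy)=0\tag{5}$$

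for all $\phi\in C^1(\mathbb R^m)$. Define $W_N$ by imposing (5) only for $\phi\in P_N$, the space of polynomials of total degree at most $N$. Thus $N$ denotes a degree here, rather than a number of constraints. The two LPPs are

$$G^*=\min_{\gamma\in W}\int g\,d\gamma,\qquad G_N=\min_{\gamma\in W_N}\int g\,d\gamma.$$

The set $W$ is nonempty because admissible pairs exist on all intervals [12, Proposition 2]. It contains the occupational measure of every periodic admissible pair, taken over one period. Since $W\subset W_N$, we have $G_N\le G^*$.

We also need the following duality formula (cf. [7]). If $Z\subset U\times Y$ is closed and nonempty, and $E$ is a linear subspace of $C^1$, then

$$\min\Big\{\int g\,d\gamma:\gamma\in\mathcal P(Z),\ (5)\text{ holds for all }\phi\in E\Big\}=\sup_{\phi\in E}\min_Z\,(g+\nabla\phi\cdot f),\tag{6}$$

where $\min\emptyset=+\infty$. This is the minimax theorem for $\int(g+\nabla\phi\cdot f)\,d\gamma$ on $\mathcal P(Z)\times E$.

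## 3. Estimates for polynomial LPPs

Let $G(S,\delta)$ be the value of (2) when the state constraint is weakened to $\operatorname{dist}(y(\tau),Y)\le\delta$.

**Proposition 2.** *For all $N\ge1$, $S\ge1$, and $\delta\in(0,1]$,*

$$G(S,\delta)-C\|g\|\frac{e^{LS/2}}{\delta^2N}\le G_N\le G^*.\tag{7}$$

*Proof.* See section 6. □

*Remark 1.* Let $N\to\infty$ and then $\delta\to0$ in (7). By compactness of the set of relaxed pairs, $\lim G_N$ is at least the value of (2) with relaxed controls. Assumption 1 of [12] says that relaxation changes this value by $o(1)$ as $S\to\infty$. Also, $\liminf G(S)\ge G^*$ by the elementary estimate [12, Corollary 3]. Under that assumption, (7) therefore gives $\lim G(S)=\lim G_N=G^*$.

To obtain rates we use a stronger, quantitative form of the relaxation assumption.

**Assumption 1.** There are $C_0,\lambda_0\ge0$ with the following property. Let $S\ge1$ and $\delta\in(0,1]$, and let $(u,z)$ satisfy (1) on $[0,S]$ with $\operatorname{dist}(z(\tau),Y)\le\delta$. Then some admissible pair $(v,y)$ on $[0,S]$ satisfies

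$$\Big|\int_0^Sq(v,y)\,d\tau-\int_0^Sq(u,z)\,d\tau\Big|\le C_0e^{\lambda_0S}\delta\|q\|\quad\text{whenever }\|q\|<\infty.$$

Estimates of this kind go back to Soner [19]; see also [8]. For completeness we prove the version needed here.

**Proposition 3.** *Assumption 1 holds in each of the following cases.*

(i) *$Y$ is forward invariant under all controls.*

(ii) *$Y=\{h\le0\}$ with $h\in C^2(\mathbb R^m)$, and $\min_{u\in U}\nabla h(y)\cdot f(u,y)<0$ whenever $h(y)=0$.*

*Proof.* See section 6. □

**Corollary 4.** *Under Assumption 1, $G(S)\le G^*$ for all $S\ge1$. Moreover, there is $c\in(0,1)$ such that, whenever $c\log N\ge1$, inequality (3) holds and*

$$\rho_H(W_N,W)\le\rho_H\big(\operatorname{co}\Gamma(c\log N),W\big)+CN^{-1/4}.$$

*Proof.* Assumption 1 gives $G(S,\delta)\ge G(S)-C_0e^{\lambda_0S}\delta\|g\|$. Put $\lambda_1=\max(\lambda_0,L/2)$ and take $\delta=N^{-1/3}$ in (7). Then

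$$G^*\ge G_N\ge G(S)-C\|g\|e^{\lambda_1S}N^{-1/3}.$$

Letting $N\to\infty$ proves the first claim, and $S=\log N/(12\lambda_1)$ gives (3). For the last claim, apply (3) to every $g\in\mathcal Q$ and use Lemma 1 and $W\subset W_N$. □

**Assumption 2.** There is $T>0$ such that every point of $Y$ can be steered to every other point of $Y$ by an admissible pair in time at most $T$.

No small-time or local controllability is required.

**Proposition 5.** *Under Assumptions 1 and 2, inequality (4) holds and*

$$\rho_H(W_N,W)\le C/\log N,\qquad N\ge2.$$

*In addition, some periodic admissible pair of period at most $C\log N$ has average cost at most $G_N+C\|g\|/\log N$.*

*Proof.* We use the standard closing argument (cf. [5]). By Assumption 2, an admissible pair on $[0,S]$ extends to a periodic one of period at most $S+T$. This changes the average cost by at most $2T\|g\|/S$, and the new occupational measure lies in $W$. Hence

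$$G^*-G(S)\le2T\|g\|/S.\tag{8}$$

Together with (3), this proves (4) when $c\log N\ge1$. Closing a pair that is optimal to within $\|g\|/S$, with $S=c\log N$, gives the required periodic pair. The finitely many remaining $N$ are covered by increasing $C$. The estimate for the sets follows from (4) and Lemma 1. □

Call $Y$ *invariant* if every solution of (1) that meets $Y$ lies in $Y$ at all times, past and future. For such sets the leading constant can be identified.

**Proposition 6.** *Let $Y$ be invariant. Let $\lambda>0$ and $C_1\geq 1$ be such that any two solutions in $Y$ with the same control satisfy*

$$|y(t)-z(t)|\le C_1e^{\lambda|t-s|}|y(s)-z(s)|\tag{9}$$

*for all $s,t$. Put $D=\limsup_{S\to\infty}S\,(G^*-G(S))$. Then*

$$\limsup_{N\to\infty}\,(G^*-G_N)\log N\le\frac{\lambda D}{2}.\tag{10}$$

*If $Y$ is only forward invariant and (9) holds for $t\ge s$, the same is true with $\lambda D$ on the right.*

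*Proof.* See section 6. □

One can always take $\lambda=L$. Under Assumption 2, (8) shows that $D\le2T\|g\|$. Equality holds in (10) for Example 1 below.

## 4. Grid approximations

Let $Z_\Delta\subset U\times Y$ be a finite set such that each point of $U\times Y$ is within distance $\Delta$ of it. The finite-dimensional LPP of [12] is

$$G_N^\Delta=\min_{\gamma\in W_N^\Delta}\int g\,d\gamma,\qquad W_N^\Delta=W_N\cap\mathcal P(Z_\Delta).$$

In [12], $\Delta$ tends to zero first and $N$ tends to infinity afterwards. A Markov inequality allows the two limits to be taken together.

**Assumption 3.** There are $C_2,p\ge1$ such that $\max_Y|\nabla\phi|\le C_2N^p\max_Y|\phi|$ for all $N\ge1$ and $\phi\in P_N$.

On a convex body of minimal width $w$, this inequality holds with factor $4N^2/w$ [22]. It therefore holds with $p=2$ for every union of closed balls of a fixed radius. In particular, it holds for the sets in Proposition 3(ii), whose boundaries are compact $C^2$ hypersurfaces.

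**Proposition 7.** *Let Assumptions 2 and 3 hold, and let $f$ be jointly Lipschitz in $(u,y)$. There is $c>0$ such that, if $\Delta N^{2p}\le c$, then $W_N^\Delta\ne\emptyset$ and*

$$\rho_H(W_N^\Delta,W_N)\le C\Delta N^{2p}.\tag{11}$$

*If Assumption 1 also holds, $N\ge2$, and $\Delta\le cN^{-2p-1}$, then*

$$\rho_H(W_N^\Delta,W)\le \frac C{\log N},\qquad |G_N^\Delta-G^*|\le \frac C{\log N}\quad\text{for all }g\in\mathcal Q.$$

*Proof.* See section 6. □

When $U$ is a subset of a Euclidean space, such a grid can be chosen with a number of points polynomial in $N$.

## 5. Examples and lower bounds

*Example 1.* Let $m=2$, $Jy=(-y_2,y_1)$, and $\alpha\in[0,2\pi)$. For $u_1\in[-1,1]$ and $u_2\in[0,1]$, put

$$g(u,y)=u_1(y_2\cos\alpha-y_1\sin\alpha)+u_2,\qquad f(u,y)=g(u,y)Jy+u_3y.$$

In the *circle version*, $Y=\{|y|=1\}$ and $u_3=0$. In the *annulus version*, $Y=\{1\le|y|\le2\}$ and $u_3\in[-1,1]$. In polar coordinates,

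$$\dot\theta=u_1r\sin(\theta-\alpha)+u_2=g,\qquad\dot r=u_3r.\tag{12}$$

The circle is invariant. The annulus satisfies Proposition 3(ii) with $h=(|y|^2-1)(|y|^2-4)$, and hence also Assumption 3. Thus Assumption 1 holds in both versions. A radial motion followed by a rotation with $u_2=1$ gives Assumption 2, with $T=\log2+2\pi$.

Since [12] allows general test functions, we consider them too. Given any sequence $\phi_1,\phi_2,\ldots\in C^1(\mathbb R^2)$ independent of $\alpha$, let $G^{(n)}$ be the value of the LPP in which (5) is imposed for $\phi_1,\ldots,\phi_n$.

**Proposition 8.** *In both versions of Example 1, $G^*=0$ and the following statements hold.*

(i) *For every $\alpha$ and every $N\ge1$,*

$$G^*-G_N\ge\frac{\pi}{2\log N+7}.$$

(ii) *For every sequence $(\phi_i)$ and almost every $\alpha$,*

$$\liminf_{n\to\infty}\,(G^*-G^{(n)})\log n\ge\frac\pi2.$$

*In the circle version, (9) holds with $\lambda=1$, we have $D=\pi$, and*

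$$\lim_{N\to\infty}(G^*-G_N)\log N=\frac\pi2=\frac{\lambda D}2.$$

*Proof.* See section 6. □

*Remark 2.* In (12), clockwise motion has negative cost, but it cannot cross the angles $\alpha$ and $\alpha+\pi$. Informally, polynomials of degree $N$ do not detect a jump of length $1/N$ across these barriers. With two such jumps, a clockwise turn takes time about $4\log N$ and costs $-2\pi$.

An exact dual solution $\psi$ on the circle would make $\theta+\psi(\theta)$ constant on each open arc between the barriers, so it could not be continuous. By (6), statement (i) applies to every lower bound certified by a polynomial $\phi\in P_N$, including bounds obtained from sums of squares.

*Example 1 (continued).* Take the annulus version with $\alpha=0$, and fix an integer $k\ge1$. Keep $g$ unchanged and consider the systems

$$f_\beta(u,y)=f(u,y)-\beta(|y|)Jy,\tag{13}$$

where $\beta\in C^\infty(\mathbb R)$, $0\le\beta\le1/2$, and $|\beta^{(j)}|\le1$ for $1\le j\le k$.

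These systems satisfy Assumptions 1–3 with common constants. Indeed, their Lipschitz constants are uniformly bounded and $\nabla h\cdot f_\beta=\nabla h\cdot f$. With $u_1=0$, the choice $u_2=\beta(r)$ allows purely radial motion, and $u_2=1$ gives $\dot\theta\ge1/2$. By Proposition 7, a grid LPP using at most $n$ values of $f_\beta$ determines $G^*$ with error $O(1/\log n)$, uniformly in $\beta$.

**Proposition 9.** *There are $c_k>0$ and $n_k$ such that the following holds for $n\ge n_k$. Suppose that a deterministic algorithm evaluates $f_\beta$ and its derivatives at no more than $n$ adaptively chosen points of $U\times Y$, and then returns an estimate of $G^*$. Then its error is at least $c_k/\log n$ for some system in the class (13).*

*Proof.* See section 6. □

*Example 2.* Let $\omega:[1,\infty)\to(0,1]$ be continuous and nonincreasing, with $\omega(S)\to0$ and with $S\omega(S)$ nondecreasing. Put

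$$\Sigma=\{(s,\omega(1/s)):0<s\le1\}\cup\{(0,0)\},\qquad Y=\{y_1^2+y_2^2=1\}\times\Sigma\subset\mathbb R^4.$$

Take $U=[-1,1]$ and

$$f(u,y)=u\min(|y_2|,y_3)\,(-y_2,y_1,0,0),\qquad g(u,y)=u\,y_4|y_2|.$$

The set $Y$ is compact and invariant, so Corollary 4 applies.

**Proposition 10.** *In Example 2, for all $S\ge1$ and all sufficiently large $N$,*

$$\tfrac12\,\omega(S)\le G^*-G(S)\le\pi\,\omega(S),\qquad c\,\omega(\log N)\le G^*-G_N\le C\,\omega(\log N).$$

*Proof.* See section 6. □

## 6. Proofs for sections 3–5

The upper bounds rest on two lemmas. The first turns an approximate Lipschitz solution of the dual problem into a polynomial one. It uses a positive kernel of Jackson type [6].

**Lemma 11.** *Let $\|g\|\le1$, $\mu\le1$, and $\Lambda\ge1$. Suppose that $\psi:\mathbb R^m\to\mathbb R$ is $\Lambda$-Lipschitz and that*

$$g(u,z)+\nabla\psi(z)\cdot f(u,z)\ge\mu-\Lambda\operatorname{dist}(z,Y)$$

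*for all $u\in U$, at every point of differentiability $z$ with $\operatorname{dist}(z,Y)<1$. Then $G_N\ge\mu-C\Lambda/N$ for all $N\ge1$.*

*Proof.* Subtract a constant so that $\psi$ vanishes somewhere on $Y$. Put

$$\tilde\psi(z)=\psi(z)\min\{1,(2-\operatorname{dist}(z,Y))_+\}.$$

This function is $C\Lambda$-Lipschitz and has compact support. For all $(u,y)\in U\times Y$ and almost all $z\in\mathbb R^m$,

$$g(u,y)+\nabla\tilde\psi(z)\cdot f(u,y)\ge\mu-C\Lambda|y-z|.\tag{14}$$

If $|y-z|<1$, this follows from the hypothesis and the Lipschitz continuity of $f$ and $g$. If $|y-z|\ge1$, it holds because the left side is at least $-C\Lambda$ and $\mu\le1$.

Let $n$ be the largest odd integer with $4m(n-1)\le N$, so that $n\ge cN$. The function $\sin(n\arcsin t)$ is an odd polynomial of degree $n$. Its modulus is at most $\min(1,n|t|)$ on $[-1,1]$, and at least $2n|t|/\pi$ for $|t|\le1/n$. Hence $j(t)=(\sin(n\arcsin t)/t)^4$ is a nonnegative polynomial of degree $4(n-1)$ with

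$$\int_{-1}^1j\,dt\ge cn^3,\qquad\int_{-1}^1|t|\,j\,dt\le2n^2.$$

Put $R=\operatorname{diam}Y+2$ and $X=[-R,R]^m$. Let $k_N\in P_N$ be the multiple of $\prod_i j(x_i/R)$ whose integral over $X$ is $1$. Then $\int_X|x|k_N(x)\,dx\le C/N$.

The function $\phi(y)=\int\tilde\psi(z)k_N(y-z)\,dz$ belongs to $P_N$. For $y\in Y$ we have $y-\operatorname{supp}\tilde\psi\subset X$, so integration by parts gives

$$\nabla\phi(y)=\int_X\nabla\tilde\psi(y-x)\,k_N(x)\,dx.$$

Put $z=y-x$ in (14) and integrate against $k_N$ over $X$. We obtain $g+\nabla\phi\cdot f\ge\mu-C\Lambda/N$ on $U\times Y$. Now apply (6). □

The second lemma builds $\psi$ by averaging finite horizon costs, a device familiar from ergodic optimization (see [2]). Splitting the horizon between past and future halves the exponent in the Lipschitz constant. This produces the factor $1/2$ in (10).

**Lemma 12.** *Let $Z$ be $\mathbb R^m$ or $Y$. Suppose that $Z$ is invariant and that (9) holds for solutions in $Z$. Let $\|\ell\|<\infty$, $a>0$, $b\ge0$, and $S=a+b$. Let $\mu$ be a lower bound for $\frac1S\int_0^S\ell\,d\tau$ over all pairs with trajectory in $Z$.*

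*Then there is $\psi:Z\to\mathbb R$, with Lipschitz constant at most $C_1\|\ell\|(e^{\lambda a}+e^{\lambda b})/(\lambda^2S)$, such that*

$$\psi(y(\tau))-\psi(y)\ge\tau\big(\mu-\ell(u,y)\big)-O(\tau^2),\qquad\tau\downarrow0,\tag{15}$$

*for the solution starting at any $y\in Z$ with any constant control $u$. If $b=0$, forward invariance and (9) for $t\ge s$ suffice.*

*Proof.* Let $V_t(y)$ be the infimum of $\int\ell$ over pairs of duration $t$ that start at $y$. Let $B_t(y)$ be the infimum over those that end at $y$. Both vanish at $t=0$. Both are $\|\ell\|$-Lipschitz in $t$, because pairs can be shortened and extended. By (9), both are Lipschitz in $y$ with constant $C_1\|\ell\|e^{\lambda t}/\lambda$. Therefore

$$\psi=\frac1S\Big(\int_0^aV_t\,dt-\int_0^bB_t\,dt\Big)$$

has the stated Lipschitz constant.

Put $I=\int_0^\tau\ell(u,y(s))\,ds=\tau\ell(u,y)+O(\tau^2)$. Concatenating pairs gives

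$$V_{t+\tau}(y)\le I+V_t(y(\tau)),\qquad B_{t+\tau}(y(\tau))\le B_t(y)+I,\qquad V_a(y)+B_b(y)\ge S\mu.$$

Integrate the first inequality over $t\in[0,a]$ and the second over $t\in[0,b]$. This yields

$$\int_0^a\big[V_t(y(\tau))-V_t(y)\big]dt\ge\tau V_a(y)-aI-O(\tau^2),$$

$$\int_0^b\big[B_t(y)-B_t(y(\tau))\big]dt\ge\tau B_b(y(\tau))-bI-O(\tau^2).$$

Add these estimates, and use $B_b(y(\tau))=B_b(y)+O(\tau)$ together with the third inequality. The result is (15). When $b=0$, no backward solutions are used. □

In the proofs of Propositions 2 and 6 we may assume $\|g\|\le1$, by homogeneity.

*Proof of Proposition 2.* Put $\kappa=8MS/\delta^2$ and $\ell=g+\kappa\min\{1,\operatorname{dist}(\cdot,Y)\}$. We claim that every pair satisfying (1) on $[0,S]$ has average $\ell$-cost at least $\mu=G(S,\delta)$. Note that $\mu\le1$.

The claim is clear if the trajectory stays within distance $\delta$ of $Y$. Otherwise, since its speed is at most $M$ and $\delta/(2M)\le S/2$, its distance from $Y$ is at least $\delta/2$ on a subinterval of length $\delta/(2M)$. In that case

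$$\int_0^S\ell\,d\tau\ge-S+\frac{\kappa\delta^2}{4M}=S\ge S\mu.$$

Apply Lemma 12 with $Z=\mathbb R^m$, $C_1=1$, $\lambda=L$, and $a=b=S/2$. Since $\|\ell\|\le2\kappa$, the resulting $\psi$ is Lipschitz with constant

$$\Lambda=32Me^{LS/2}/\delta^2\ge\kappa.$$

By (15), $\ell+\nabla\psi\cdot f\ge\mu$ wherever $\psi$ is differentiable. Lemma 11 now gives (7). □

*Proof of Proposition 3.* In case (i), keep the control and start from a point of $Y$ nearest to $z(0)$. The integrals then differ by at most $Se^{LS}\delta\|q\|$.

In case (ii) we follow Soner's time delay construction [19]. Fix a ball containing all points within distance $M+1$ of $Y$. On this ball, let $H$ bound both $|\nabla h|$ and the Lipschitz constants of the functions $\nabla h\cdot f(u,\cdot)$. By compactness, there are $\eta>0$ and $t_0\in(0,1]$ such that each zero $x_0$ of $h$ has a control value $\bar u$ with

$$\nabla h(x)\cdot f(\bar u,x)\le-\eta\qquad\text{for }|x-x_0|\le2Mt_0.$$

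Decrease $t_0$ so that $HMe^Lt_0\le\eta/2$.

First consider a pair $(u,x)$ on $[0,t]$, where $t\le t_0$ and $x(0)\in Y$. Put $d=\max_\tau h(x(\tau))_+$. We claim that some admissible pair $(v,y)$ with $y(0)=x(0)$ satisfies

$$|y(t)-x(t)|\le Cd,\qquad\Big|\int_0^t\big[q(v,y)-q(u,x)\big]d\tau\Big|\le Cd\|q\|.\tag{16}$$

If $d=0$, keep the given pair. Otherwise $x(\cdot)$ passes through a zero $x_0$ of $h$. Take the corresponding $\bar u$ and put $\sigma=\min(t,2d/\eta)$. Let $v=\bar u$ on $[0,\sigma]$, and let $v(\tau)=u(\tau-\sigma)$ afterwards.

On $[0,\sigma]$ we have $h(y(\tau))\le h(x(0))-\eta\tau\le0$. For $0\le s\le t-\sigma$, Gronwall's inequality gives $|y(\sigma+s)-x(s)|\le M\sigma e^L$. If $\sigma<t$, it follows that

$$h(y(\sigma+s))\le h(x(s))-\eta\sigma+HM\sigma e^Lt_0\le d-\eta\sigma/2=0.$$

Thus $(v,y)$ is admissible. The two differences in (16) are at most $M(1+e^L)\sigma$ and $(2+Me^L)\sigma\|q\|$, respectively. This proves the claim.

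Now let $(u,z)$ be as in Assumption 1. Divide $[0,S]$ into $\lceil S/t_0\rceil$ equal intervals, and start $y$ at a point of $Y$ nearest to $z(0)$. On each interval, apply (16) to the solution $x$ that starts at the current point of $y$ and uses the control $u$.

Let $e_j$ be the value of $|y-z|$ at the $j$th node, so that $e_0\le\delta$. On the following interval, $|x-z|\le e^Le_j$ and $d\le H(e^Le_j+\delta)$. Hence $e_{j+1}\le C(e_j+\delta)$. On the same interval, the integrals of $q$ along $(v,y)$ and $(u,z)$ differ by at most $C(e_j+\delta)\|q\|$. Induction gives $e_j+\delta\le2(C+1)^j\delta$, and summation over $j$ completes the proof. □

*Proof of Proposition 6.* Apply Lemma 12 with $Z=Y$, $\ell=g$, and $\mu=G(S)$. Take $a=b=S/2$ if $Y$ is invariant, and $a=S$, $b=0$ if it is only forward invariant. The resulting $\psi$ is Lipschitz on $Y$ with constant $\Lambda=1+Ce^{\lambda a}/S$.

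Extend it by sup-convolution (cf. [1]):

$$\hat\psi(z)=\max_{y\in Y}\{\psi(y)-2\Lambda|z-y|\}.$$

This function is $2\Lambda$-Lipschitz. Fix a point $z$ where it is differentiable. Let $y$ be a maximizer, let $y'\in Y$ be nearest to $z$, and put $d=|z-y'|$. Then

$$2\Lambda|z-y|\le\psi(y)-\psi(y')+2\Lambda d\le\Lambda|z-y|+3\Lambda d,$$

so $|z-y|\le3d$.

Run (1) from $z$ and from $y$ with the same constant control $u$. Since $y(\tau)\in Y$,

$$\hat\psi(z(\tau))-\hat\psi(z)\ge\psi(y(\tau))-\psi(y)-2\Lambda(e^{L\tau}-1)|z-y|.$$

Use (15), divide by $\tau$, and let $\tau\downarrow0$. Since $|g(u,z)-g(u,y)|\le3d$, we obtain

$$g(u,z)+\nabla\hat\psi(z)\cdot f(u,z)\ge G(S)-(3+6L\Lambda)d.$$

Lemma 11, with $9L\Lambda$ in place of $\Lambda$, gives

$$G^*-G_N\le G^*-G(S)+\frac CN\Big(1+\frac{e^{\lambda a}}S\Big).$$

Choose $a$ so that $e^{\lambda a}=N/\log N$. The last term is then $O(1/\log^2N)$. We have $S\sim(2/\lambda)\log N$ in the invariant case and $S\sim(1/\lambda)\log N$ in the forward invariant case. Both assertions follow. □

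*Proof of Proposition 7.* We use the Markov inequality to pass from the grid to the whole set, as in [4]. Controllability supplies the required bound on the polynomial.

Fix $g\in\mathcal Q$. Let $\phi\in P_N$, and suppose that $F=g+\nabla\phi\cdot f$ satisfies $\mu:=\min_{Z_\Delta}F\ge-1$. Since $\phi=0$ has this property, the supremum in (6) for $G_N^\Delta$ can be restricted to such $\phi$. Normalize $\phi$ to vanish somewhere on $Y$, and put $A=\max_Y|\phi|$.

By Assumption 3, each partial derivative of $\phi$ of order $j$ is bounded on $Y$ by $(C_2N^p)^jA$. Suppose that $\Delta N^{2p}\le1$. For $y,y'\in Y$ with $|y-y'|\le\Delta$, Taylor expansion at $y$ gives

$$|\nabla\phi(y')-\nabla\phi(y)|\le CN^pA\big(e^{mC_2N^p\Delta}-1\big)\le C\Delta N^{2p}A.$$

Consequently $F\ge\mu-\varepsilon$ on $U\times Y$, where $\varepsilon=C\Delta(1+N^{2p}A)$.

In particular, $\nabla\phi\cdot f\ge-2-\varepsilon$ on $U\times Y$. Integrate this along admissible trajectories joining two arbitrary points of $Y$, in both orders. By Assumption 2,

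$$A\le T(2+\varepsilon)=T(2+C\Delta)+CT\Delta N^{2p}A.$$

If $\Delta N^{2p}\le c$ with $c$ small enough, then $A\le C$ and $\varepsilon\le C\Delta N^{2p}$.

Formula (6) on $U\times Y$ now gives $\mu\le G_N+C\Delta N^{2p}$. Taking the supremum over $\phi$ and using (6) on $Z_\Delta$, we find

$$G_N\le G_N^\Delta\le G_N+C\Delta N^{2p}.$$

In particular, $W_N^\Delta$ is nonempty. Lemma 1 gives (11), and Proposition 5 gives the remaining claims. □

The lower bounds use a standard property of Christoffel functions (see [16]). Let $E$ be a finite-dimensional space of continuous real functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with an orthonormal basis $(e_i)$ in $L^2(d\theta)$. Put

$$K_E(\theta)=\sum_ie_i(\theta)^2=\max\Big\{\xi(\theta)^2:\xi\in E,\ \int_{\mathbb T}\xi^2\le1\Big\}.$$

Then $\int_{\mathbb T}K_E=\dim E$, and $K_E$ increases with $E$.

**Lemma 13.** *If $I\subset\mathbb T$ is measurable and $\int_IK_E\le1/2$, then every $\xi\in E$ satisfies*

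$$\int_I|\xi|\le|I|^{1/2}\Big(\int_{\mathbb T\setminus I}\xi^2\Big)^{1/2}.$$

*Proof.* We have $\int_I\xi^2\le\int_IK_E\cdot\int_{\mathbb T}\xi^2\le\frac12\int_{\mathbb T}\xi^2$. Hence $\int_I\xi^2\le\int_{\mathbb T\setminus I}\xi^2$. Now apply the Cauchy–Schwarz inequality. □

For $0<d\le1/4$, put $I_d=\{\theta\in\mathbb T:\operatorname{dist}(\theta-\alpha,\pi\mathbb Z)<d\}$. Then $|I_d|=4d$, and

$$\int_{\mathbb T\setminus I_d}\frac{d\theta}{|\sin(\theta-\alpha)|}=4\log\cot\frac d2\le4\log\frac2d,\qquad\int_{\mathbb T\setminus I_d}\frac{d\theta}{\sin^2(\theta-\alpha)}=4\cot d\le\frac4d.\tag{17}$$

For the trigonometric polynomials of degree at most $N$, we have $K_E=(2N+1)/(2\pi)\le N/2$. Lemma 13 therefore applies to them with $I=I_{1/(4N)}$.

*Proof of Proposition 8.* By (12), $\dot\theta\ge-2|\theta-\alpha-j\pi|$ for every integer $j$. By Gronwall's inequality, a lifted trajectory that starts at or above $\alpha+j\pi$ never goes below that level. Hence

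$$\int_0^Sg\,d\tau=\theta(S)-\theta(0)>-\pi.$$

Corollary 4 and the steady state $u=0$ give $-\pi/S\le G(S)\le G^*\le0$ for $S\ge1$. Thus $G^*=0$ and $D\le\pi$.

Consider any finite-dimensional space of test functions, and let $\hat G\le0$ be the value of the corresponding LPP. Let $E$ be a finite-dimensional space containing all the functions

$$\xi(\theta)=1+\frac{d}{d\theta}\phi(\cos\theta,\sin\theta)$$

with $\phi$ in the test space. Suppose that $\int_{I_d}K_E\le1/2$.

Take $\varepsilon>-\hat G$. By (6), some test function satisfies $g+\nabla\phi\cdot f\ge-\varepsilon$ on $U\times Y$. Put $|y|=1$, $u_1=\pm1$, and $u_2=u_3=0$ in this inequality. In either version of the example, the corresponding $\xi$ satisfies

$$|\xi(\theta)\sin(\theta-\alpha)|\le\varepsilon.$$

Lemma 13 and (17) give

$$2\pi=\int_{\mathbb T}\xi\le4\varepsilon\log\frac2d+(4d)^{1/2}\varepsilon\Big(\frac4d\Big)^{1/2}=4\varepsilon\Big(\log\frac2d+1\Big).$$

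Letting $\varepsilon\downarrow-\hat G$, we obtain

$$G^*-\hat G\ge\frac{\pi}{2\log(2/d)+2}.\tag{18}$$

For $P_N$, let $E$ be the trigonometric polynomials of degree at most $N$ and take $d=1/(4N)$. Since $2\log8+2<7$, this proves (i).

For (ii), let $E_n$ be spanned by $1$ and the functions $\frac d{d\theta}\phi_i(\cos\theta,\sin\theta)$, $i\le n$. This space does not depend on $\alpha$. Put

$$A_n(\alpha)=1+\sup_{0<t\le1}\frac1{2t}\int_{\alpha-t}^{\alpha+t}\big(K_{E_n}(\theta)+K_{E_n}(\theta+\pi)\big)\,d\theta.$$

Then $d=1/(4A_n(\alpha))$ is allowed in (18), and so

$$G^*-G^{(n)}\ge\frac{\pi}{2\log A_n(\alpha)+7}.$$

Since $\int K_{E_n}\le n+1$, the Hardy–Littlewood maximal inequality gives

$$\operatorname{meas}\{\alpha:A_n(\alpha)>1+x\}\le Cn/x,\qquad x>0.$$

By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $A_{2^j}(\alpha)\le1+j^22^j$ for all large $j$. Since $A_n$ is nondecreasing in $n$, it follows that $\log A_n(\alpha)\le(1+o(1))\log n$. This proves (ii).

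On the circle, the right side of the equation for $\theta$ is $1$-Lipschitz in $\theta$. Comparing arcs with chords gives (9) with $\lambda=1$ and $C_1=\pi/2$. By (i) and Proposition 6,

$$\frac\pi2\le\liminf_{N\to\infty}(G^*-G_N)\log N\le\limsup_{N\to\infty}(G^*-G_N)\log N\le\frac D2\le\frac\pi2.$$

This proves the last assertion. □

*Proof of Proposition 9.* We use the adversary argument of information-based complexity [21]. Run the algorithm on $\beta=0$, for which $G^*=0$. Put $d=1/(2n+2)$. The radii of the queried points miss some interval $(r_0-d,r_0+d)\subset[1,2]$.

Fix a function $\bar\beta$, independent of $n$, that satisfies the restrictions in (13), has compact support in $(-1,1)$, and has $\bar\beta(0)>0$. Then

$$\beta(r)=d^k\bar\beta\big((r-r_0)/d\big)$$

also satisfies those restrictions and vanishes near every queried radius. The algorithm therefore returns the same estimate for $f_\beta$ as for $f_0$.

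Put $\beta_0=\beta(r_0)=d^k\bar\beta(0)$. On the circle $r=r_0$, use $u_1=-\operatorname{sign}\sin\theta$ and $u_2=u_3=0$. For the system $f_\beta$, this gives $\dot\theta=-r_0|\sin\theta|-\beta_0$ and $g=\dot\theta+\beta_0$. The resulting admissible pair is periodic, with period

$$\int_0^{2\pi}\frac{d\theta}{r_0|\sin\theta|+\beta_0}\le4\int_0^{\pi/2}\frac{d\theta}{2\theta/\pi+\beta_0}=2\pi\log(1+1/\beta_0).$$

The angle decreases by $2\pi$ in each period. Hence the optimal value for $f_\beta$ is at most

$$\beta_0-\frac1{\log(1+1/\beta_0)}\le-\frac{2c_k}{\log n}$$

for a suitable $c_k>0$ and all large $n$. The common estimate is in error by at least $c_k/\log n$ for one of the two systems. □

*Proof of Proposition 10.* Write $y=(\cos\theta,\sin\theta,s,w)$. Along a trajectory, $s$ and $w$ are constant, and

$$\dot\theta=u\,\zeta(\theta),\qquad\zeta(\theta)=\min(|\sin\theta|,s).$$

If $s=0$ or $\sin\theta(0)=0$, the cost vanishes identically. Otherwise the trajectory stays in one open half-circle, and

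$$g=\dot\theta\,w\max\{1,|\sin\theta|/s\}.$$

The factor multiplying $\dot\theta$ is a function of $\theta$ with values in $[0,w/s]$. Since also $|g|\le w$,

$$\frac1S\int_0^Sg\,d\tau\ge-\min\Big\{w,\frac{\pi w}{sS}\Big\}\ge-\pi\omega(S).$$

The last step uses $w\le\omega(S)$ when $s\le1/S$, and $w/s\le S\omega(S)$ when $s>1/S$. Corollary 4 and the control $u=0$ now show that $G^*=0$.

Conversely, take $s=1/S$, $\theta(0)=\pi/2$, and $u=-1$. Then $|\theta-\pi/2|\le1$ on $[0,S]$, so $G(S)\le-\omega(S)\cos1\le-\omega(S)/2$. This proves the estimates for $G(S)$.

For large $N$, (3) gives $G^*-G_N\le\pi\omega(c\log N)+CN^{-1/4}$. Monotonicity of $S\omega(S)$ implies

$$\omega(c\log N)\le\omega(\log N)/c,\qquad\omega(\log N)\ge\omega(1)/\log N.$$

The upper bound for $G^*-G_N$ follows.

For the lower bound, let $N\ge3$, $s=1/\log N$, and $w=\omega(\log N)$. Given $\varepsilon>-G_N$, use (6) to choose $\phi\in P_N$ with $g+\nabla\phi\cdot f\ge-\varepsilon$. The function

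$$\xi(\theta)=\frac d{d\theta}\phi(\cos\theta,\sin\theta,s,w)$$

is a trigonometric polynomial of degree at most $N$ with mean zero. The choices $u=\pm1$ give $\big|\xi\zeta+w|\sin\theta|\big|\le\varepsilon$.

Let $I=I_{1/(4N)}$ with $\alpha=0$. Outside $I$,

$$\xi\le\frac\varepsilon\zeta-w|\sin\theta|\log N,\qquad|\xi|\le\frac{\varepsilon+w}\zeta,\qquad\frac1\zeta\le\frac1{|\sin\theta|}+\log N.$$

By (17), $\int_{\mathbb T\setminus I}\zeta^{-1}\le C\log N$ and $\int_{\mathbb T\setminus I}\zeta^{-2}\le CN$. Since $|I|=1/N$, Lemma 13 gives $\int_I|\xi|\le C(\varepsilon+w)$. Finally, $\int_{\mathbb T\setminus I}|\sin\theta|\,d\theta\ge3$. Therefore

$$0=\int_{\mathbb T}\xi\le C\varepsilon\log N-3w\log N+C(\varepsilon+w).$$

For large $N$ this forces $\varepsilon\ge cw$. Letting $\varepsilon\downarrow-G_N$ completes the proof. □

## References

[1] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, Boston, 1997.

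[2] J. Bochi, *Ergodic optimization of Birkhoff averages and Lyapunov exponents*, in Proceedings of the International Congress of Mathematicians, Rio de Janeiro, 2018.

[3] V. S. Borkar and V. Gaitsgory, *Linear programming formulation of long run average optimal control problem*, arXiv:1805.02311.

[4] J.-P. Calvi and N. Levenberg, *Uniform approximation by discrete least squares polynomials*, J. Approx. Theory, 152 (2008), pp. 82–100.

[5] F. Colonius and W. Kliemann, *Infinite time optimal control and periodicity*, Appl. Math. Optim., 20 (1989), pp. 113–130.

[6] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[7] L. Finlay, V. Gaitsgory, and I. Lebedev, *Duality in linear programming problems related to deterministic long run average problems of optimal control*, SIAM J. Control Optim., 47 (2008), pp. 1667–1700.

[8] H. Frankowska and F. Rampazzo, *Filippov's and Filippov–Ważewski's theorems on closed domains*, J. Differential Equations, 161 (2000), pp. 449–478.

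[9] V. Gaitsgory, *On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems*, SIAM J. Control Optim., 43 (2004), pp. 325–340.

[10] V. Gaitsgory and L. Manic, *Use of approximations of Hamilton–Jacobi–Bellman inequality for solving periodic optimization problems*, arXiv:1309.1824.

[11] V. Gaitsgory and M. Quincampoix, *Linear programming approach to deterministic infinite horizon optimal control problems with discounting*, SIAM J. Control Optim., 48 (2009), pp. 2480–2512.

[12] V. Gaitsgory and S. Rossomakhine, *Linear programming approach to deterministic long run average problems of optimal control*, SIAM J. Control Optim., 44 (2006), pp. 2006–2037.

[13] M. Korda, D. Henrion, and C. N. Jones, *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems*, Systems Control Lett., 100 (2017), pp. 1–5.

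[14] M. Korda, D. Henrion, and I. Mezić, *Convex computation of extremal invariant measures of nonlinear dynamical systems and Markov processes*, arXiv:1807.08956.

[15] P. Mohajerin Esfahani, T. Sutter, D. Kuhn, and J. Lygeros, *From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming*, arXiv:1701.06379.

[16] P. Nevai, *Géza Freud, orthogonal polynomials and Christoffel functions. A case study*, J. Approx. Theory, 48 (1986), pp. 3–167.

[17] C. Schlosser, M. Tacchi, and A. Lazarev, *Convergence rates for the moment-SoS hierarchy*, arXiv:2402.00436.

[18] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[19] H. M. Soner, *Optimal control with state-space constraint I*, SIAM J. Control Optim., 24 (1986), pp. 552–561.

[20] I. Tobasco, D. Goluskin, and C. R. Doering, *Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems*, Phys. Lett. A, 382 (2018), pp. 382–386.

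[21] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.

[22] D. R. Wilhelmsen, *A Markov inequality in several dimensions*, J. Approx. Theory, 11 (1974), pp. 216–220.
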